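# The Exact Second-Order Term for the Covariance Matrix of an Arbitrary Subset of Gaussian Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a subset of a sample is chosen after seeing the data, one needs eigenvalue bounds that hold for all subsets at once. For $M$ standard Gaussian vectors in $\mathbb R^m$, Liu, Wang and Balzano showed that the smallest eigenvalue over subsets of proportion $\kappa$ is close to $\mu(\kappa)M$ when $M/m$ is large, where $\mu(\kappa)$ is a trimmed second moment. We determine the error in this approximation. As $m\to\infty$ it equals $(1+o(1))\mathsf P(\kappa)\sqrt{mM}$, where $\mathsf P(\kappa)$ is the ground state energy of an explicit spherical spin glass. This holds uniformly in $\kappa$ throughout the range where the relative error vanishes, and that range is exactly $m\log(e/\kappa)=o(\kappa M)$. The result follows from two-sided finite-sample inequalities and has a counterpart for the largest eigenvalue. It gives the sample size needed for small relative error, including the constant. We also give bounds of optimal order for arbitrary distributions and for dependent Gaussian vectors, and an application to $K$-subspace clustering.

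## 1 Introduction

The extreme eigenvalues of a Gaussian sample covariance matrix are known very precisely. The following statement combines [2] and [10].

**Fact 1.** *Let $a_1,\dots,a_M\in\mathbb R^m$ be i.i.d. standard Gaussian vectors. If $m\to\infty$ and $M/m\to\infty$, the extreme eigenvalues of $\sum_i a_ia_i^T$ are $M\pm(2+o_{\mathbb P}(1))\sqrt{mM}$.*

In clustering and robust regression, the sum runs over a subset that depends on the vectors. For $1\le k\le M$ and $\kappa=k/M$, the relevant quantities are then
$$
\Lambda_-=\min_{|\Omega|\ge k}\lambda_{\min}\Big(\sum_{i\in\Omega}a_ia_i^T\Big),\qquad
\Lambda_+=\max_{|\Omega|\le k}\lambda_{\max}\Big(\sum_{i\in\Omega}a_ia_i^T\Big).
$$
Let $g$ be standard normal, and let $\mu_-(\kappa)$ be the contribution to $\mathbb Eg^2$ of the lowest $\kappa$-fraction of the values of $g^2$. The main theorem of Liu, Wang and Balzano [19, Theorem 1] gives
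$$
\Lambda_-\ge(1-\eta)^2\mu_-\big((1-\eta)\kappa\big)M
\quad\text{with high probability if}\quad
M\gtrsim\frac{m}{\eta^2\kappa^6}\log\frac1{\eta\kappa}. \tag{1}
$$
For small $\kappa$, an estimate inside their proof lowers $\kappa^{-6}$ to $\kappa^{-2}$. Their converse tests a single direction, so it does not detect the dimension. This leaves open how large $M$ must really be, and what replaces the constant $2$ in Fact 1.

### 1.1 Our contributions

First, we answer both questions. Theorems 1 and 2 bound $\Lambda_-$ and $\Lambda_+$ with an explicit deviation $\mathsf P_\pm(\kappa)\sqrt{mM}$. Theorem 3 shows that this deviation is attained, uniformly in $\kappa\in(0,1]$. Consequently, for small $\eta$ and large $m$, the inequality $\Lambda_-\ge(1-\eta)\mu_-M$ has a sharp threshold at
$$
M^*=\Big(\frac{\mathsf P_-}{\mu_-}\Big)^2\frac m{\eta^2},
\qquad\text{where}\quad
\Big(\frac{\mathsf P_-}{\mu_-}\Big)^2\sim\frac{48}{5}\,\frac{\log(1/\kappa)}{\kappa}\quad(\kappa\to0). \tag{2}
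$$

Second, we obtain the optimal order under weaker hypotheses. Theorem 4 needs no assumption on the distribution. Theorem 5 allows dependent Gaussian vectors and removes the factor $\log M\log\log M$ lost in [19, Theorem 4].

Finally, Theorem 6 improves the sample size and the noise exponent in the clustering guarantee of [19].

### 1.2 Related Work

**Singular values under row erasures.** Erasure-robust Gaussian frames are studied in [11, 15, 24]. Haddock et al. [14] obtain $\Lambda_-\gtrsim\kappa^3M$ for $k\gtrsim m\log(e/\kappa)$, which loses a constant factor in the leading term. For vectors uniform on the sphere and fixed $\kappa$, Steinerberger [22] predicted the first-order limit. Colbrook and Stepaniants [9, Section 7] prove it whenever $m\to\infty$ and $M/m\to\infty$. These results and [19] are the closest to ours. To our knowledge, the second-order term has not been identified for any $\kappa<1$. The papers [21, 25] treat nearly square submatrices, for which $\Lambda_-$ is exponentially small.

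**Empirical distributions of marginals.** One-sided bounds on $\Lambda_-$ follow from uniform estimates for empirical distribution functions, such as those of Bartl and Mendelson [3] or the relative approximations of [16, 18]. Theorem 4 is a short consequence of the latter. These estimates have unspecified leading constants.

**Spin glasses.** At fixed $M/m$, variational formulas for spherical perceptron free energies were recently proved in [5, 20]. We work with $M/m\to\infty$ and varying $\kappa$, and do not use them. Replica calculations of related large-sample constants appear in [1]. Our spin glass input is the ground state formula of Chen and Sen [7] and Jagannath and Tobasco [17]. We also use three established ideas: linearization of trimmed sums [23], Lindeberg replacement for a soft maximum [4, 8], and superadditivity [13].

**Notation.** The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\lesssim,\asymp$ hide such constants. We write $u_+=\max(u,0)$. The variables $g,g'$ are independent standard normals with distribution function $\Phi$ and density $\varphi$. Unless stated otherwise, the $a_i$ are i.i.d. $\mathcal N(0,I_m)$.

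## 2 Main Results

Section 2.1 treats Gaussian vectors and Section 2.2 treats general distributions. The proofs are in Appendix A.

### 2.1 Concentration Inequalities

The following quantities depend only on $\kappa$ and a sign. We omit the sign when a statement covers both cases.

| | sign $-$ | sign $+$ |
|---|---|---|
| $\gamma$ | $\Phi^{-1}((1+\kappa)/2)\in(0,\infty]$ | $\Phi^{-1}(1-\kappa/2)$ |
| $\mu$ | $\mathbb E\,g^2\mathbf 1\{g^2\le\gamma^2\}$ | $\mathbb E\,g^2\mathbf 1\{g^2\ge\gamma^2\}$ |
| $f(u)$ | $-\min(u^2,\gamma^2)$ | $\max(u^2,\gamma^2)$ |
| $b$ | $\kappa^2$ | $1$ |
| $\ell$ | $\log(e/\kappa)$ | $\log\log(e^e/\kappa)$ |

Put $\xi(q)=\operatorname{Cov}\big(f(g),f(qg+\sqrt{1-q^2}\,g')\big)$ and $\sigma^2=\xi(1)$, and define
$$
\mathsf P=\mathcal P(\xi):=\inf_\phi\ \frac12\int_0^1\Big(\xi''(q)\phi(q)+\frac1{\phi(q)}\Big)dq. \tag{3}
$$
The infimum is over positive, continuous, nonincreasing, concave functions on $[0,1]$, so (3) is a convex problem. For $t>0$, set
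$$
\delta=\frac{m\ell+t}{k},\qquad \omega(\delta)=\delta^{3/4}\log(e+1/\delta).
$$

**Theorem 1.** *Let $m\ge1$, $1\le k\le M$ and $t>0$. With probability at least $1-8e^{-t}$, every $\Omega\subseteq[M]$ with $|\Omega|\ge k$ satisfies*
$$
\lambda_{\min}\Big(\sum_{i\in\Omega}a_ia_i^T\Big)\ge
\mu_-M-\big(\mathsf P_-\sqrt m+\sigma_-\sqrt{2t}\big)\sqrt M-C\omega(\delta_-)\,\mu_-M. \tag{4}
$$

The next proposition gives the sizes of the constants.

**Proposition 1.** *Uniformly in $\kappa\in(0,1]$,*
$$
\mu_-\asymp\kappa^3,\qquad \mu_+\asymp\kappa\log(e/\kappa),\qquad \sigma^2\asymp b^2\kappa,\qquad \mathsf P^2\asymp\sigma^2\ell.
$$
*As $\kappa\to0$,*
$$
\mu_-\sim\frac\pi6\kappa^3,\qquad
\mathsf P_-^2\sim\frac{4\pi^2}{15}\kappa^5\log\frac1\kappa,\qquad
\mathsf P_+^2\sim8\kappa\log\log\frac1\kappa .
$$
*Moreover, for every $r>0$,*
$$
\mathsf P^2\le(\sigma^2+4\mu r)\log(1+1/r). \tag{5}
$$

We make three remarks on Theorem 1.

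- Relative to $\mu_-M$, the middle term of (4) has order $\sqrt{\delta_-}$. The last term is therefore of lower order as $\delta_-\to0$.
- Relative error $\eta$ is reached once $M\gtrsim m\eta^{-2}\kappa^{-1}\log(e/\kappa)$. Compared with (1), the power of $\kappa$ improves and $\log(1/\eta)$ disappears.
- For $\kappa=1$ we have $\xi(q)=2q^2$ and $\mathsf P=2$, the constant in Fact 1.

**Example 1.** For $\kappa=1/2$ we have $\mu_-\approx0.0713$ and $\sigma_-^2\approx0.0332$. Taking $r=0.055$ in (5) gives $\mathsf P_-<0.381$, so $M^*<29\,m/\eta^2$.

**Weakness of Gordon's inequality.** For the full sample, Gordon's min–max inequality [12] gives the sharp constant. It also applies here, because $\sqrt{\Lambda_-}$ is the distance from $\{(a_i^Tx)_i:\|x\|=1\}$ to the $(M-k)$-sparse vectors. It leads to the coefficient $2\sqrt{\mu_-}$, which is too large for every $\kappa<1$. Indeed, the right side of (5) is $4\mu+(\sigma^2-2\mu)/r+O(r^{-2})$, and $\sigma^2<2\mu$ for $\kappa<1$ by (9) below. By Proposition 1, the ratio $2\sqrt{\mu_-}/\mathsf P_-$ diverges as $\kappa\to0$.

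The largest eigenvalue obeys a similar bound.

**Theorem 2.** *If $\delta_+\le c$, then with probability at least $1-8e^{-t}$, every $\Omega\subseteq[M]$ with $|\Omega|\le k$ satisfies*
$$
\lambda_{\max}\Big(\sum_{i\in\Omega}a_ia_i^T\Big)\le
\mu_+M+\big(\mathsf P_+\sqrt m+\sigma_+\sqrt{2t}\big)\sqrt M+C\omega(\delta_+)\,k .
$$

**Tightness of the two bounds.** Write $D_\pm=\pm(\Lambda_\pm-\mu_\pm M)$.

**Theorem 3.** *There is a sequence $\epsilon_m\to0$, depending only on $m$, such that the following hold for both signs.*

*(i) If $\delta\le c$, then with probability at least $1-8e^{-t}$,*
$$
D\ge\big((1-\epsilon_m)\mathsf P\sqrt m-\sigma\sqrt{2t}\big)\sqrt M-Cbk\,\omega(\delta).
$$

*(ii) Let $m\ge2$ and $1\le k\le M$ be arbitrary, and put $H=\min(m\ell,k)$. Then $D\ge cb\sqrt{kH}$ with probability at least $1-7e^{-cH}$.*

**Corollary 1.** *In each statement, $\kappa$ may vary arbitrarily with the other parameters.*

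*(i) If $m\to\infty$ and $m\ell_\pm/k\to0$, then*
$$
\Lambda_\pm=\mu_\pm M\pm(1+o_{\mathbb P}(1))\,\mathsf P_\pm\sqrt{mM}.
$$

*(ii) If $m\ge2$ and $k\to\infty$, then $\Lambda_-/(\mu_-M)\to1$ in probability if and only if $m\log(e/\kappa)/k\to0$.*

*(iii) For each $\epsilon\in(0,1)$ there are $\eta_0,m_0>0$ such that the following holds for $0<\eta\le\eta_0$ and $m\ge m_0$, with $M^*$ as in (2). The event $\Lambda_-\ge(1-\eta)\mu_-M$ has probability at least $1-Ce^{-c\epsilon^2m}$ if $M\ge(1+\epsilon)M^*$, and at most $Ce^{-c\epsilon^2m}$ if $M\le(1-\epsilon)M^*$.*

The coefficient of $\sqrt t$ is also optimal. For $m=1$ and fixed $\kappa$, Lemma 2 below and the central limit theorem show that $D/\sqrt M$ converges in law to $\mathcal N(0,\sigma^2)$.

### 2.2 Extension to Arbitrary Distributions

The sub-Gaussian hypothesis in [19, Theorem 3(i)] can be dropped.

**Theorem 4.** *Let the $a_i$ be i.i.d. with any law on $\mathbb R^m$, and let $Q_x$ be the quantile function of $(a_1^Tx)^2$. If $\eta\in(0,1)$, $t>0$ and $k\ge C\eta^{-2}(m\log(e/\kappa)+t)$, then with probability at least $1-e^{-t}$,*
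$$
\Lambda_-\ge M\inf_{\|x\|=1}\int_0^{(1-\eta)\kappa}Q_x(u)\,du .
$$

By Theorem 3(ii), the order of the term $m\log(e/\kappa)$ cannot be reduced, even for Gaussian vectors.

## 3 Extension to Dependent Gaussian Vectors

For jointly Gaussian vectors, the norm of the joint covariance controls the effect of dependence. Neither stationarity nor mixing is needed.

**Theorem 5.** *Let $(a_1,\dots,a_M)$ be jointly Gaussian, with $a_i\sim\mathcal N(0,I_m)$ and joint covariance at most $LI_{mM}$. For $t>0$, with probability at least $1-e^{-t}$,*
$$
\Lambda_-\ge\big(1-C\sqrt{L\delta_-}\big)\mu_-M .
$$

The proof is in Appendix B. Geometric strong mixing forces geometric decay of the cross-covariances [19, Appendix B.2], so in that case $L$ is bounded in terms of the mixing constants. The dependence on $L$ is optimal: repeat each of $M/L$ independent vectors $L$ times and apply Theorem 3(ii).

## 4 Application to K-Subspace Clustering

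We use the model of [19]. The set $[N]$ is partitioned into clusters $C_1^\star,\dots,C_K^\star$ of sizes $N_l\ge N_{\min}$. For $i\in C_l^\star$ we observe $z_i=U_la_i+e_i$. Here $U_l\in\mathbb R^{n\times d}$ has orthonormal columns, $a_i\sim\mathcal N(0,I_d)$, and $e_i\sim\mathcal N(0,\tau_l^2I_n)$ with $\tau_l\le\tau$. All these vectors are independent. Assume that $\nu=\max_{l\ne l'}\|U_l^TU_{l'}\|_F/\sqrt d<1$.

The estimator minimizes $\sum_{j=1}^K\sum_{i\in\hat C_j}\|z_i-\hat P_jz_i\|^2$ over partitions $(\hat C_j)$ and rank-$d$ orthogonal projections $(\hat P_j)$.

**Theorem 6.** *Let $t>0$ and $0<\theta\le1/K$ satisfy*
$$
\theta N_{\min}\ge C\big(d\log(e/\theta)+t\big),\qquad
\theta^3\ge\frac{CNn\tau^2}{N_{\min}\,d\,(1-\nu^2)}.
$$
*With probability at least $1-Ke^{-t}-e^{-Nn/8}$, every global minimizer misclassifies at most $(K-1)\theta N$ points, up to relabelling.*

The proof is in Appendix C. The corresponding statement in [19, Proposition 2] needs $N_{\min}\gtrsim d\theta^{-6}\log(1/\theta)$ and gives $\theta$ of order $\tau^{1/3}$ in the noise level, against $\tau^{2/3}$ here. The smaller sample size comes from the eigenvalue bound. The better exponent comes from a different treatment of the noise.

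## 5 Conclusions and Limitations

For Gaussian vectors, we have found when the smallest eigenvalue over all subsets is asymptotic to the trimmed second moment. In that range we have found the exact size of the error as $m\to\infty$. The exact constant is proved only for independent Gaussian vectors and vanishing $\delta$. We have not computed the absolute constant in the remainder, and we do not claim that its exponent $3/4$ is optimal.

# Appendices

## A Proofs for Section 2

In each direction we replace the trimmed sum by a sum of independent terms. We then compare the maximum of these sums with the maximum of a Gaussian field, using Lemma 3 in Appendix D.

### A.1 Scalar Estimates

Let $Q$ be the quantile function of $g^2$. If $u=2\Phi(y)-1$, then $Q'(u)=y/\varphi(y)$. Mills' inequality, together with $y\le Cu$ for $u\le1/2$, gives
$$
Q'(u)\le\frac{\min(2,Cu)}{1-u}. \tag{6}
$$
In particular, the hazard rate of $g^2$ is at least $1/2$, so
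$$
\mathbb P(g^2>y+s)\le e^{-s/2}\,\mathbb P(g^2>y)\qquad(y,s\ge0). \tag{7}
$$

Let $\kappa\to0$. For the sign $-$, we have $\gamma\sim\kappa\sqrt{\pi/2}$, and $|g|/\gamma$ conditioned on $|g|\le\gamma$ tends to the uniform law on $[0,1]$. Hence
$$
\mu_-\sim\frac{\kappa\gamma^2}3\sim\frac\pi6\kappa^3,\qquad
\sigma_-^2\sim\kappa\gamma^4\int_0^1(1-u^2)^2du\sim\frac{2\pi^2}{15}\kappa^5 .
$$
For the sign $+$, we have $\gamma^2\sim2\log(1/\kappa)$, and $g^2-\gamma^2$ conditioned to be positive tends to an exponential variable of mean $2$. Its moments converge by (7). Hence $\mu_+\sim2\kappa\log(1/\kappa)$ and $\sigma_+^2\sim8\kappa$. Since $\mu$ and $\sigma$ are positive and continuous on $(0,1]$, this proves the claims about them in Proposition 1.

There is a shift $h$ of $f$ by a constant such that $\mathbb P(|h(g)|>bs)\le C\kappa e^{-cs}$ for all $s\ge0$. For the sign $+$, take $h=(u^2-\gamma^2)_+$ and use (7). For the sign $-$, take $h=(\gamma^2-u^2)_+$ if $\kappa\le1/2$, and $h=f$ otherwise. Thus $Y=(f(g)-\mathbb Ef(g))/b$ satisfies
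$$
\mathbb EY^2\asymp\kappa,\qquad \mathbb EY^2e^{c|Y|}\le C\kappa. \tag{8}
$$

Since $f$ is even, its normalized Hermite expansion gives
$$
\xi(q)=\sum_{j\ge1}c_j^2q^{2j},\qquad
\xi'(1)=\sum_{j\ge1}2jc_j^2=\mathbb Ef'(g)^2=4\mu. \tag{9}
$$
Put $\rho=\sigma^2/(4\mu)$. By (9), $\rho\le1/2$, with equality only if $f$ is quadratic. Also $\rho_-\asymp\kappa^2$ and $\rho_+\asymp1/\log(e/\kappa)$, so $\log(1/\rho)\asymp\ell$.

We next show that
$$
\xi(q)\le\sigma^2\min\Big(q^2,\ C\sqrt{\rho/(1-q)}\Big)\qquad(0\le q<1). \tag{10}
$$
The first bound follows from (9). The second is trivial for $\kappa>1/2$, so let $\kappa\le1/2$. For the sign $-$, bounding the bivariate normal density by its maximum gives
$$
\xi(q)\le\frac{(\int h)^2}{2\pi\sqrt{1-q^2}}\le\frac{C\kappa^6}{\sqrt{1-q}}.
$$
For the sign $+$, Gaussian hypercontractivity gives
$$
\xi(q)\le\|h(g)\|_{1+q}^2\le C\kappa^{1+(1-q)/2}\le\frac{C\kappa}{\sqrt{(1-q)\log(1/\kappa)}}.
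$$
These two estimates prove (10).

### A.2 The Gaussian Field and Proof of Proposition 1

Let $G=G_m$ be the centered Gaussian field on $\mathbb S^{m-1}$ with covariance $\xi(x^Ty)$. Write $w(T)=\mathbb E\max_TG$ and $w_m=w(\mathbb S^{m-1})$.

We can realize $G$ as $\sum_jc_jG^{(j)}$, where the $G^{(j)}$ are independent with covariances $(x^Ty)^{2j}$. For any coefficients with $\sum_j jd_j^2<\infty$, the increments of $\sum_jd_jG^{(j)}$ have variance at most $\sum_j2jd_j^2\|x-y\|^2$. This field therefore has a continuous version, and the Sudakov–Fernique inequality gives
$$
\mathbb E\max_x\sum_jd_jG^{(j)}(x)\le\Big(m\sum_j2jd_j^2\Big)^{1/2}. \tag{11}
$$

We use the following case of [7, Theorem 1]; see also [17]. *If $\xi$ is a polynomial with nonnegative coefficients and $\xi(0)=\xi'(0)=0$, then $w_m/\sqrt m\to\mathcal P(\xi)$.* In the notation of [7], $\phi(q)=L-\int_0^q\alpha$.

**Lemma 1.**

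*(a) We have $(1-\epsilon_m)\mathsf P\sqrt m\le w_m\le\mathsf P\sqrt m$, where $\epsilon_m\to0$ does not depend on $\kappa$.*

*(b) For $m\ge2$ there is a finite $T^*\subset\mathbb S^{m-1}$ with $\log|T^*|\ge cm\ell$ such that $w(T)\asymp\sigma\sqrt{\log|T|}$ for all nonempty $T\subseteq T^*$.*

*(c) If $T$ is a finite $\varepsilon$-net of $\mathbb S^{m-1}$, then $w_m-w(T)\le2\varepsilon\sqrt\mu\,(\sqrt m+\sqrt{2\log|T|})$.*

*Proof of Lemma 1 and Proposition 1.*

*Step 1: the limit for fixed $\kappa$.* Let $\xi_J$ be the sum of the first $J$ terms in (9), and let $r_J^2=\sum_{j>J}2jc_j^2$, so that $r_J\to0$. By (11), replacing $\xi$ by $\xi_J$ changes $w_m/\sqrt m$ by at most $r_J$. Replacing a test function $\phi$ by $\min(\phi,1/r_J)$ shows that
$$
\mathcal P(\xi_J)\le\mathcal P(\xi)\le\mathcal P(\xi_J)+r_J.
$$
Hence $w_m/\sqrt m\to\mathsf P$.

*Step 2: the bound in each dimension.* On $\mathbb S^{m-1}\times\mathbb S^{n-1}$, compare
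$$
\sqrt{m+n}\;G_{m+n}\Big(\frac{(\sqrt m\,x,\sqrt n\,y)}{\sqrt{m+n}}\Big)
\quad\text{and}\quad \sqrt m\,G_m(x)+\sqrt n\,G_n(y),
$$
where the last two fields are independent. The variances agree. Since $\xi$ is convex on $[-1,1]$, the first field has smaller covariances. By Slepian's inequality, $\sqrt m\,w_m$ is superadditive. Fekete's lemma and Step 1 give $w_m\le\mathsf P\sqrt m$.

*Step 3: upper bounds on $\mathsf P$.* Take $\phi(q)=\lambda(1+r-q)$ in (3). We have $\int_0^1\xi''=4\mu$ and $\int_0^1(1-q)\xi''(q)\,dq=\sigma^2$. Optimizing over $\lambda$ gives (5). The choice $r=\rho$ gives $\mathsf P^2\le C\sigma^2\ell$. The choice $r=\rho/\log(1/\rho)$ gives $\mathsf P^2\le(1+o(1))\sigma^2\log(1/\rho)$ as $\kappa\to0$.

*Step 4: lower bounds.* Let $m\ge2$ and $0<s<1$. For a unit vector $x$ and uniform $y$, the variable $1-(x^Ty)^2$ has law $\mathrm{Beta}(\frac{m-1}2,\frac12)$. Rescaling the beta integral shows that it is at most $s$ with probability at most $s^{(m-1)/2}$. Hence a maximal set $T_s$ with $(x^Ty)^2\le1-s$ for all distinct $x,y\in T_s$ has $|T_s|\ge s^{-(m-1)/2}$.

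By (10), the correlations of $G$ between distinct points of $T_s$ are at most $\vartheta=\min(1-s,C_1\sqrt{\rho/s})$, with $C_1$ absolute. For $T\subseteq T_s$ and independent standard normals $g_j$, Sudakov–Fernique gives
$$
w(T)\ge\sigma\sqrt{1-\vartheta}\ \mathbb E\max_{j\le|T|}g_j .
$$
Take $s=\min(1/2,4C_1^2\rho)$. Then $\vartheta\le1/2$ and $\log(1/s)\asymp\ell$. Together with the standard bound $w(T)\le\sigma\sqrt{2\log|T|}$, this proves (b). It also gives $\mathsf P^2\ge c\sigma^2\ell$.

Next take $s=\rho\log(1/\rho)$. As $\kappa\to0$, uniformly in $m\ge2$,
$$
w_m\ge(1-o(1))\,\sigma\sqrt{(m-1)\log(1/\rho)}. \tag{12}
$$
With Steps 1 and 3, this shows $\mathsf P^2\sim\sigma^2\log(1/\rho)$. The asymptotics in Section A.1 now complete the proof of Proposition 1.

*Step 5: uniformity in $\kappa$.* Fix $\epsilon>0$. By (12) and Step 3, there is $\kappa_0>0$ such that $w_m\ge(1-\epsilon)\mathsf P\sqrt{m-1}$ for all $m$ and all $\kappa\le\kappa_0$.

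For the remaining values, couple the fields through the same $G^{(j)}$. By (11),
$$
\frac{|w_m(\kappa)-w_m(\kappa')|}{\sqrt m}\le\|f_\kappa'(g)-f_{\kappa'}'(g)\|_2=2|\mu(\kappa)-\mu(\kappa')|^{1/2}.
$$
The functions $w_m/\sqrt m$ are thus equicontinuous, so they converge uniformly on $[\kappa_0,1]$. On that interval $\mathsf P$ is bounded away from zero. This proves (a).

*Step 6: nets.* For $y\in T$, let $V_y=\sup_{\|x-y\|\le\varepsilon}(G(x)-G(y))$. Sudakov–Fernique gives $\mathbb EV_y\le2\varepsilon\sqrt{\mu m}$. By Gaussian concentration, $V_y-\mathbb EV_y$ is sub-Gaussian with variance proxy $4\mu\varepsilon^2$. Since $w_m-w(T)\le\mathbb E\max_yV_y$, (c) follows. ∎

### A.3 Linearization of Trimmed Sums

For a unit vector $x$, let $z_{(1)}\le\dots\le z_{(M)}$ be the ordered values of $z_i=(a_i^Tx)^2$. Let $S_-(x)$ be the sum of the $k$ smallest and $S_+(x)$ the sum of the $k$ largest. Put $D(x)=\pm(S_\pm(x)-\mu_\pm M)$, so that $D=\max_xD(x)$.

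Let $n=k$ for the sign $-$ and $n=M-k$ for the sign $+$. With $p=n/M$ we have $\gamma^2=Q(p)$. Define
$$
X(x)=\sum_{i=1}^M\big(f(a_i^Tx)-\mathbb Ef(g)\big),\qquad
R(x)=\sum_{i\le n}(z_{(i)}-\gamma^2)_++\sum_{i>n}(\gamma^2-z_{(i)})_+ .
$$
Then
$$
D(x)=X(x)-R(x). \tag{13}
$$
If $k=M$, this is immediate and $R=0$. Otherwise it follows from $\mathbb Ef_\pm(g)=\pm(\mu+(1-\kappa)\gamma^2)$ and the respective identities
$$
\sum_i\min(z_i,\gamma^2)=S_--R+(M-k)\gamma^2,\qquad
\sum_i\max(z_i,\gamma^2)=S_++R+(M-k)\gamma^2 .
$$

**Lemma 2.** *For fixed $x$ and $1\le s\le k/100$, we have $\mathbb P(R(x)>Cbs)\le5e^{-s}$.*

*Proof.* We may assume $0<n<M$. Write $z_i=Q(U_i)$ with $U_i$ independent and uniform on $[0,1]$, and let $N(u)=\#\{i:U_i\le u\}$. The nonzero terms of $R$ have indices between $n$ and $N(p)$, so
$$
R\le|N(p)-n|\cdot|Q(U_{(n)})-Q(p)|. \tag{14}
$$

Put $j=\min(n,M-n)$ and $B=4(\sqrt{js}+s)$. If $|u-p|\le B/M$, then $\operatorname{Var}N(u)\le j+B$. By Bernstein's inequality, a one-sided deviation of $N(u)$ by $B$ has probability at most $e^{-s}$. Apply this at $p$ and at those of $p\pm B/M$ that lie in $[0,1]$. With probability at least $1-4e^{-s}$,
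$$
|N(p)-n|\le B,\qquad |U_{(n)}-p|\le B/M .
$$
We work on this event.

*Case 1: $B\le(M-n)/2$.* By (6) and (14),
$$
R\le\frac{CB^2\min(1,p+B/M)}{M-n}.
$$
Here $s\le B\le M-n$, so $B^2\le C(M-n)s$ and $R\le Cs$. This settles the sign $+$. For the sign $-$, we have $s\le j\le2\kappa(M-n)$. Hence $B^2\le C\kappa(M-n)s$ and $p+B/M\le9\kappa$, which gives $R\le C\kappa^2s$.

*Case 2: $B>(M-n)/2$.* Then $M-n<8\sqrt{(M-n)s}+8s$, so $M-n\le80s<k$. This forces the sign to be $-$, with $b>1/4$ and $B\le Cs$.

If $N(p)\ge n$, then $U_{(n)}\le p$, and (6) and (14) give
$$
R\le(M-n)\cdot\frac2{1-p}\cdot\frac BM=2B.
$$
If $N(p)<n$, then $R\le\sum_i(z_i-\gamma^2)_+$. By (7), $\mathbb Ee^{(z_i-\gamma^2)_+/4}\le1+(1-p)$. So this sum is at most $4(M-n+s)\le Cs$, except with probability $e^{-s}$. ∎

### A.4 Proofs of Theorems 1, 2 and 3

Let $T\subset\mathbb S^{m-1}$ be finite, $t\ge1$, $\log|T|+t\le k/100$ and $0<\beta\le c$. By (8), Lemma 3 applies to $Y_i(x)=(f(a_i^Tx)-\mathbb Ef(g))/b$, with $v=\sigma^2/b^2\asymp\kappa$. Apply also Lemma 2 at each $x\in T$, with $s=\log|T|+t$. By (13), with probability at least $1-7e^{-t}$,
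$$
\begin{aligned}
\Big|\max_{x\in T}D(x)-\sqrt M\,w(T)\Big|\le{}&\sigma\sqrt{2Mt}+C\beta\log(1/\beta)\sqrt M\,\big(w(T)+\sigma\sqrt t\big)\\
&+Cb\Big(k\beta^3+\frac{\log|T|+t}\beta\Big).
\end{aligned} \tag{15}
$$

*Proof of Theorems 1, 2 and 3(i).* The statements are empty for $t<1$. Theorem 1 is trivial for $\delta>c$, because the right side of (4) is then negative for large $C$. Note also that $b_-k\asymp\mu_-M$. By Lemma 1(a), it therefore suffices to prove that for $t\ge1$ and $\delta\le c$,
$$
\mathbb P\Big(|D-\sqrt M\,w_m|\le\sigma\sqrt{2Mt}+Cbk\,\omega(\delta)\Big)\ge1-8e^{-t}. \tag{16}
$$

Take $\beta=\delta^{1/4}$. Let $\varepsilon^2=\delta\kappa^3$ for the sign $-$, and $\varepsilon^2=\delta/\log(e/\kappa)$ for the sign $+$. Choose an $\varepsilon$-net $T$ with
$$
\log|T|\le m\log(3/\varepsilon)\le Ck\delta\log(1/\delta).
$$
For small $\delta$, (15) applies. By Lemma 1(a) and Proposition 1, $\sqrt M(w_m+\sigma\sqrt t)\le Cbk\sqrt\delta$. The right side of (15) is thus at most $\sigma\sqrt{2Mt}+Cbk\,\omega(\delta)$.

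For both signs, $\mu M\varepsilon^2\le Cb^2k\delta$. Lemma 1(c) then gives
$$
0\le\sqrt M\,(w_m-w(T))\le Cbk\delta\sqrt{\log(1/\delta)}.
$$
It remains to show that $D-\max_TD(x)\le Cbk\delta$. Choose a subset of size $k$ and a unit eigenvector $x$ attaining $\Lambda_\pm$, and choose $y\in T$ with $\|x-y\|\le\varepsilon$. The component of $y$ orthogonal to $x$ has norm at most $\varepsilon$. It produces no cross term in the quadratic form, because $x$ is an eigenvector.

For the sign $-$, this gives $S_-(y)\le\Lambda_-+\varepsilon^2\|\sum_{i\le M}a_ia_i^T\|$. Except with probability $e^{-t}$, the norm is at most $(\sqrt M+\sqrt m+\sqrt{2t})^2\le CM$ [10]. Since $\varepsilon^2M=bk\delta$, the claim follows.

For the sign $+$, it gives $S_+(y)\ge(1-\varepsilon^2)\Lambda_+$. On the event (15), $S_+(y)\le\mu M+Ck\le C\mu M$. Hence $\Lambda_+-S_+(y)\le C\varepsilon^2\mu M\le Ck\delta$. This proves (16). ∎

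*Proof of Theorem 3(ii).* Let $\alpha>0$ be a small absolute constant and put $t=\alpha^2H$. We may assume $t\ge1$. By Lemma 1(b), we can choose $T\subseteq T^*$ with $|T|=\lceil e^{\alpha H}\rceil$. Put $\delta'=\alpha H/k\le\alpha$ and $\beta=(\delta')^{1/4}$.

Then $\sqrt M\,w(T)\asymp bk\sqrt{\delta'}$, while the right side of (15) is at most
$$
Cbk\big(\sqrt{\alpha\delta'}+\omega(\delta')\big).
$$
The constants in both estimates are independent of $\alpha$. For small $\alpha$, the error is therefore at most $\frac12\sqrt M\,w(T)$. Hence $D\ge\max_TD(x)\ge cb\sqrt{kH}$ with probability at least $1-7e^{-\alpha^2H}$. ∎

### A.5 Proof of Corollary 1

(i) Take $t=\sqrt m$ in Theorems 1, 2 and 3(i), and use $\mathsf P\sqrt{mM}\asymp bk\sqrt{m\ell/k}$.

(ii) Sufficiency is Theorem 1 with $t=\sqrt k$. If $m\ell_-/k$ stays bounded away from zero along a subsequence, then Theorem 3(ii) keeps $D_-/(\mu_-M)$ bounded away from zero, with probability tending to one.

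(iii) Put $r=\mathsf P_-\sqrt{m/M}/\mu_-=\eta\sqrt{M^*/M}$, so that $r^2\asymp m\ell_-/k$. Take $t=c\epsilon^2m$, with $c$ so small that $\sigma_-\sqrt{2t}\le\epsilon\mathsf P_-\sqrt m/10$. Choose $m_0\ge2$ so that $\epsilon_m\le\epsilon/10$ for $m\ge m_0$. By Theorems 1 and 3(i), there is $r_0=r_0(\epsilon)\in(0,1)$ such that for $r\le r_0$, with probability at least $1-16e^{-t}$,
$$
(1-0.3\epsilon)\,r\le1-\frac{\Lambda_-}{\mu_-M}\le(1+0.2\epsilon)\,r .
$$
Let $\eta_0\le r_0$. If $M\ge(1+\epsilon)M^*$, then $r\le r_0$ and the right side is at most $\eta$. If $M\le(1-\epsilon)M^*$ and $r\le r_0$, the left side exceeds $\eta$.

Finally, suppose $r>r_0$. If $k<m$, then $\Lambda_-=0$. Otherwise Theorem 3(ii) gives a relative error of at least $cr_0$ with probability at least $1-7e^{-cm}$. Taking $\eta_0<cr_0$ finishes the proof. ∎

### A.6 Proof of Theorem 4

We use the relative approximation theorem of [18], in the form given in [16]. *Let $\mathcal B$ be a suitably measurable class of sets of VC dimension $V\ge1$, and let $0<p\le1/2$. If $M\ge C\eta^{-2}p^{-1}(V\log(1/p)+t)$, then with probability at least $1-e^{-t}$ the empirical measure of $M$ i.i.d. samples satisfies*
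$$
|\hat{\mathbb P}(B)-\mathbb P(B)|\le\eta\max(\mathbb P(B),p)\quad\text{for all }B\in\mathcal B.
$$

Apply this with $p=\kappa/e$ to the slabs $\{a:(a^Tx)^2\le s\}$. Each is an intersection of two half-spaces, so $V\le Cm$. Let $F_x$ and $\hat F_x$ be the true and empirical distribution functions of $(a^Tx)^2$. Whenever $F_x(s)\le\kappa$, we get $\hat F_x(s)\le F_x(s)+\eta\kappa$. Therefore, for all $x$,
$$
\frac{S_-(x)}M=\int_0^\infty(\kappa-\hat F_x(s))_+\,ds
\ge\int_0^\infty\big((1-\eta)\kappa-F_x(s)\big)_+\,ds
=\int_0^{(1-\eta)\kappa}Q_x(u)\,du .
$$
Minimizing over $x$ proves the theorem. ∎

## B Proof for Section 3

All quantities carry the sign $-$. We may assume $L\delta\le1$. By (13) and $R\ge0$, it suffices to show that $\max_xX(x)\le Cbk\sqrt{L\delta}$ with probability at least $1-e^{-t}$.

We use the following case of [6, Theorem 1]. *Under the hypotheses of Theorem 5, nonnegative measurable functions $\psi_i$ satisfy $\mathbb E\prod_i\psi_i(a_i)\le\prod_i(\mathbb E\psi_i(a_i)^L)^{1/L}$.*

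For distinct unit vectors $x,y$, put
$$
W_i=\frac{f(a_i^Tx)-f(a_i^Ty)}{\kappa\|x-y\|},\qquad v=\frac{x-y}{\|x-y\|}.
$$
Then $\mathbb EW_i=0$, and we claim that $\mathbb EW_i^2e^{c|W_i|}\le C\kappa$. For $\kappa>1/2$, this follows from $|W_i|\le2|a_i^Tv|\,|a_i^T(x+y)|$. For $\kappa\le1/2$, the function $f$ is $2\gamma$-Lipschitz and constant outside $[-\gamma,\gamma]$, so
$$
|W_i|\le C|a_i^Tv|\big(\mathbf 1\{|a_i^Tx|\le\gamma\}+\mathbf 1\{|a_i^Ty|\le\gamma\}\big).
$$
Each of the two events has probability $\kappa$. Given $a_i^Tx=u$ with $|u|\le\gamma<1$, the variable $a_i^Tv$ is Gaussian with mean and variance bounded by one. The same holds for $y$, and the claim follows.

The cited inequality now gives $\mathbb E\exp(\lambda\sum_iW_i)\le\exp(CLk\lambda^2)$ for $|\lambda|\le c/L$. Thus
$$
\mathbb P\Big(\sum_iW_i>C(\sqrt{Lks}+Ls)\Big)\le e^{-s}\qquad(s>0). \tag{17}
$$
By (8), the same bound holds with $X(x)/b$ in place of $\sum_iW_i$.

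For $j\ge0$, choose a $\kappa2^{-j}$-net $T_j$ with $\log|T_j|\le C(j+1)m\ell$. Let $s_j=C'(j+1)k\delta$. Apply (17) with $s_0$ to $X(x)/b$ for all $x\in T_0$. For $j\ge1$, apply it with $s_j$ to all pairs in $T_j\times T_{j-1}$ at distance at most $3\kappa2^{-j}$. For a large absolute constant $C'$, the total failure probability is at most $e^{-t}$. Since $X$ is continuous, telescoping along nearest net points gives
$$
\max_xX(x)\le Cb\sum_{j\ge0}2^{-j}\big(\sqrt{Lks_j}+Ls_j\big)\le Cbk\sqrt{L\delta}.
$$
This proves Theorem 5. ∎

## C Proof for Section 4

Apply Theorem 5 in each cluster, with $L=1$ and $k=\lceil\theta N_l\rceil$, and apply a chi-square tail bound to the noise. With the stated probability, $\sum_i\|e_i\|^2\le2Nn\tau^2$, and every $\Omega\subseteq C_l^\star$ with $|\Omega|\ge\theta N_l$ satisfies $\lambda_{\min}(\sum_{i\in\Omega}a_ia_i^T)\ge c\theta^3N_l$.

At the true parameters the objective is at most $\sum_i\|e_i\|^2$. The triangle inequality therefore shows that any global minimizer satisfies
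$$
\sum_{j,l}\ \sum_{i\in\hat C_j\cap C_l^\star}\|(I-\hat P_j)U_la_i\|^2\le4\sum_i\|e_i\|^2\le8Nn\tau^2 .
$$

We finish with the matching argument of [19]. Put $P_l=U_lU_l^T$, and call $(j,l)$ *heavy* if $|\hat C_j\cap C_l^\star|\ge\theta N_l$. For a heavy pair,
$$
\|\hat P_j-P_l\|_F^2=2\|(I-\hat P_j)U_l\|_F^2\le\frac{16Nn\tau^2}{c\theta^3N_l}<\frac{d(1-\nu^2)}2 .
$$
Since $\|P_l-P_{l'}\|_F^2\ge2d(1-\nu^2)$ for $l\ne l'$, each $j$ lies in at most one heavy pair. Since $\theta\le1/K$, each $l$ lies in at least one. The heavy pairs thus define a permutation. The remaining intersections contain at most $(K-1)\theta N$ points. ∎

## D Auxiliary Lemma

**Lemma 3.** *Let $T$ be finite, and let $Y,Y_1,\dots,Y_M$ be i.i.d. centered vectors in $\mathbb R^T$. Suppose that for every $x\in T$,*
$$
\mathbb EY(x)^2=v\le C_0,\qquad \mathbb EY(x)^2e^{c_0|Y(x)|}\le C_0v .
$$
*Let $G$ be centered Gaussian with the covariance of $Y$, and let $w=\mathbb E\max_TG$. For $0<\beta\le c$ and $t>0$, with probability at least $1-2e^{-t}$,*
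$$
\Big|\max_{x\in T}\sum_iY_i(x)-\sqrt M\,w\Big|\le(1+C\beta)\sqrt{2Mvt}
+C\Big(\beta\log(1/\beta)\sqrt M\,w+Mv\beta^3+\frac{\log|T|+t}\beta\Big).
$$
*Here $c$ and $C$ depend only on $c_0$ and $C_0$.*

*Proof.* Let $F(y)=\beta^{-1}\log\sum_xe^{\beta y(x)}$, so that
$$
\max y\le F(y)\le\max y+\beta^{-1}\log|T|. \tag{18}
$$

*Step 1: adding one vector.* Fix $y$, and let $\langle\cdot\rangle$ be the average over $T$ with weights proportional to $e^{\beta y(x)}$. Let $Z$ be either $Y$ or $\sqrt s\,G$ with $s\in[1/2,2]$, and put $\tilde Z=Z-\langle Z\rangle$. Then
$$
\Delta(Z):=F(y+Z)-F(y)=\langle Z\rangle+\beta^{-1}\log(1+u),\qquad
u=\langle e^{\beta\tilde Z}-1-\beta\tilde Z\rangle\ge0 .
$$
The function $z^2e^{c_1|z|}$ is convex. With $c_1=c_0/2$, the moment hypothesis therefore gives $\mathbb E\langle\tilde Z^2e^{c_1|\tilde Z|}\rangle\le Cv$ for both choices of $Z$. Taylor's formula and Jensen's inequality give
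$$
\Big|u-\frac{\beta^2}2\langle\tilde Z^2\rangle\Big|\le\beta^3\langle|\tilde Z|^3e^{\beta|\tilde Z|}\rangle,\qquad
\mathbb Eu^2\le\beta^4\,\mathbb E\langle\tilde Z^4e^{2\beta|\tilde Z|}\rangle\le C\beta^4v. \tag{19}
$$
Splitting at $|z|=(2/c_1)\log(1/\beta)$ shows that, for small $\beta$,
$$
|z|^3e^{\beta|z|}\le C\log(1/\beta)\,z^2+C\beta z^2e^{c_1|z|}.
$$
Put $V(Z)=\mathbb E\langle\tilde Z^2\rangle$. Since $|\log(1+u)-u|\le u^2/2$, we obtain
$$
\Big|\mathbb E\Delta(Z)-\frac\beta2V(Z)\Big|\le C\beta^2\log(1/\beta)\,V(Z)+Cv\beta^3. \tag{20}
$$

*Step 2: the mean.* The quantity $V(Z)$ depends only on the covariance of $Z$, so $V(\sqrt s\,G)=sV(Y)$. Let $s_\pm=1\pm C'\beta\log(1/\beta)$. For $C'$ large and $\beta$ small, (20) gives, for every $y$,
$$
\mathbb EF(y+\sqrt{s_-}\,G)-Cv\beta^3\le\mathbb EF(y+Y)\le\mathbb EF(y+\sqrt{s_+}\,G)+Cv\beta^3 .
$$
Replace the $Y_i$ one at a time by independent Gaussian vectors. By (18),
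$$
\sqrt{s_-M}\,w-CMv\beta^3\le\mathbb EF\Big(\sum_iY_i\Big)\le\sqrt{s_+M}\,w+CMv\beta^3+\frac{\log|T|}\beta. \tag{21}
$$

*Step 3: concentration.* Let $\Delta=\Delta(Y)$. We have $\mathbb E\langle Y\rangle^2\le v$ and $0\le\Delta-\langle Y\rangle\le u/\beta$. Hence (19) gives $\mathbb E\Delta^2\le(1+C\beta)v$. Also
$$
|\Delta|\le\beta^{-1}\log\langle e^{\beta|Y|}\rangle\le\langle|Y|e^{\beta|Y|}\rangle .
$$
Increasing functions of $|Y|$ are positively correlated under $\langle\cdot\rangle$, so
$$
\mathbb E|\Delta|^3e^{\beta|\Delta|}\le\mathbb E\,\langle|Y|e^{\beta|Y|}\rangle^3\langle e^{\beta|Y|}\rangle
\le\mathbb E\langle|Y|^3e^{4\beta|Y|}\rangle\le Cv .
$$
For $|\lambda|\le\beta$, Taylor's formula now gives $\mathbb Ee^{\lambda\Delta}\le1+\lambda\mathbb E\Delta+(1+C\beta)v\lambda^2/2$. Thus, uniformly in $y$,
$$
\mathbb Ee^{\lambda(\Delta-\mathbb E\Delta)}\le e^{(1+C\beta)v\lambda^2/2}.
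$$

The $i$-th Doob martingale difference of $F=F(\sum_jY_j)$ is an average, over $Y_{i+1},\dots,Y_M$, of such centered increments with $y=\sum_{j\ne i}Y_j$. By Jensen's inequality it satisfies the same bound, conditionally on $Y_1,\dots,Y_{i-1}$. With $W=(1+C\beta)Mv$, we get
$$
\mathbb Ee^{\lambda(F-\mathbb EF)}\le e^{W\lambda^2/2}\qquad(|\lambda|\le\beta).
$$
Chernoff's bound with $|\lambda|=\min(\beta,\sqrt{2t/W})$ shows that $|F-\mathbb EF|\le\sqrt{2Wt}+t/\beta$ with probability at least $1-2e^{-t}$. Combining this with (18) and (21) proves the lemma. ∎
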